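# How Large Must the Boxes of a Survey-Weighted Regression Tree Be?

Claude

*Autonomous unpublished manuscript*

Regression trees fitted to survey data are usually required to keep more than $k$ sample units in each terminal box. For a sample of $n$ out of $N$ units, with the response trimmed at $\gamma$, Toth and Eltinge (2011) state that the weighted tree is $L^2$ consistent when $k/(\gamma\sqrt n)\to\infty$ and several further conditions hold. This article determines the box size that is needed. We assume finite variance, standard bounds on first- and second-order inclusion probabilities, and shrinking boxes. Suppose there are at least two predictors, $N\ge 2n$, and $k$ is at least a power of $n$. In the worst case over models, designs, and partitioning rules, the critical size is then

$$\min\{\gamma^4,\ \gamma^2N/n,\ N/\sqrt n\}$$

up to logarithmic factors. These factors cannot be dropped in general. With five discrete predictors, we construct a model and a sequence of designs that meet all the Toth–Eltinge conditions, yet the integrated mean squared error of weighted CART tends to infinity. Weighted CART is their algorithm with the threshold for median splits set to zero. The example relies on certainty units, and a lower bound on the weight of each box restores consistency.

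KEY WORDS: Certainty units; Classification and Regression Trees (CART); Counterexample; Minimum node size; Pairwise independence; Trimming.

## 1. INTRODUCTION

An analyst who grows a regression tree must decide how few observations a box may contain. For independent data, Gordon and Olshen (1978, 1980) proved consistency when the minimum count $k$ grows faster than $\gamma\sqrt n$, where $\gamma$ is a trimming level. Toth and Eltinge (2011) carried this rate over to unequal probability samples. They added a restriction on the sampling fraction and a condition limiting what the fitted partition reveals about the sample.

Later work on survey trees and forests retains assumptions on the dependence or convergence of the partition (McConville and Toth 2019; Dagdoug, Goga, and Haziza 2023; Zou, Matabuena, and Kosorok 2025; Ferreira 2026). Negative results for independent data concern boxes that fail to shrink (Biau, Devroye, and Lugosi 2008), almost sure or pointwise behavior (Olshen 2007; Cattaneo, Klusowski, and Tian 2022), or nodes of fixed size (Chetverikov, Shaikh, and Wilhelm 2026). For surveys, An et al. (2026) showed that an interpolating predictor can make a model-assisted estimator inconsistent. None of these results says whether shrinking boxes with polynomially many sample units can still be too small.

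This article shows that they can, and locates the boundary up to logarithms. The mechanism is as follows. Conditions on pairs of units allow a set with expected sample count $s$ to be missed entirely with probability of order $1/s$. Among $s$ such sets, one may therefore be missed with constant probability. With two predictors, a box can join whichever set is missed to one fixed group of $k$ certainty units. That box passes the count requirement although it carries very little weight. Repeating this arrangement, a fraction $1/s$ of the population receives its prediction from unrepresentative units.

The arrangement fits into the sample if $k\ll s^2\ll n$. The missed set outweighs the certainty units if $sN/n\gg k$, and trimming fails to contain the error if $\gamma^2\gg s$. Eliminating $s$ gives the three terms of the critical size.

Two further ideas lead to the counterexample. With four predictors the missed set can have many shapes, which gains a logarithmic factor. With a fifth, the design can make greedy splitting select the harmful boxes. Positive thresholds for median splits are not covered by this example.

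Section 2 fixes notation and recalls the earlier statement. Section 3 proves the upper and lower bounds, and Section 4 applies them to the published rate conditions. Section 5 describes what remains open. The lemmas are proved in the Appendix.

## 2. WEIGHTED RECURSIVE PARTITIONING

Let $(Y_i,\mathbf X_i,Z_i)$, $i\ge1$, be independent draws from a fixed model $\xi$, with $\mathbf X_i\in(0,1)^d$. The $\nu$th population consists of the first $N_\nu$ units. A sample $S_\nu$ of $n_\nu\to\infty$ distinct units is selected by a design that may depend on $Z_1,\dots,Z_{N_\nu}$. We usually omit $\nu$ and write $W=N/n$. The inclusion indicators are $\delta_i$, and the inclusion probabilities are $\pi_i$ and $\pi_{ij}$. We use $E_p$ for expectation over the design and $E$ for expectation over both model and design.

For a function $g$ of $(Y,\mathbf X)$, put

$$Pg=E_\xi g,\qquad \tilde Pg=N^{-1}\sum_{i\in S}\pi_i^{-1}g(Y_i,\mathbf X_i),\qquad \Delta=\tilde P-P.$$

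A box is a product of intervals. For a box $B$, let $\mu_B(g)=P(g1_B)/P(B)$ and $\tilde\mu_B(g)=\tilde P(g1_B)/\tilde P(B)$, with $0/0=0$. Let $Y^{[z]}$ denote $Y$ clipped to $[-z,z]$.

Throughout, $k$ is a positive integer with $k/n\to0$, and $\gamma\to\infty$. The untrimmed case $\gamma=\infty$ is allowed. Given a sample-based partition $Q$ into boxes, the tree estimator of $h(\mathbf x)=E_\xi[Y\mid\mathbf X=\mathbf x]$ is $\tilde h=\tilde\mu_B(Y^{[\gamma]})$ on each $B\in Q$. As in the Gordon–Olshen theorem, error is measured at an independent draw of $\mathbf X$:

$$R_\nu=E\int(\tilde h-h)^2\,dP.$$

Let $a_l(B)$ and $b_l(B)$ be the infimum and supremum of $x_l$ over the part of $B$ in the support of $\mathbf X$. Define

$$\|Q\|_l^P=\sum_{B\in Q}P(B)\big[P\{a_l(B)<X_l\le b_l(B)\}+P\{a_l(B)\le X_l<b_l(B)\}\big].$$

This is the sum of the two $l$-norms of Toth and Eltinge, computed with the tightest bounds on the contents of each box. We call a sequence of partitions *regular* if every box contains more than $k$ sample units and $\|Q\|_l^{\tilde P}\to0$ in probability for each $l$.

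A cut of a node into $\{x_l\le c\}$ and $\{x_l>c\}$ is *admissible* if each side contains more than $k$ sample units. *Weighted CART* splits every node that has an admissible cut. It chooses an admissible cut that minimizes the weighted residual sum of squares or, equivalently, maximizes

$$\Gamma=S_1^2/w_1+S_2^2/w_2. \tag{1}$$

Here $w_1,w_2$ are the sums of $1/\pi_i$ on the two sides, and $S_1,S_2$ are the sums of $Y_i/\pi_i$. Ties, including the position of a cut between sample values, may be resolved in any way that ignores unit labels.

The algorithm of Toth and Eltinge substitutes a median split whenever the best cut reduces the error by less than $p\%$. Weighted CART is the case $p=0$. Neither their statement nor their proof restricts $p$.

Their Proposition 1 asserts that $R_\nu\to0$ when the partitions are regular, Conditions 1–5 below hold, and

$$k/(\gamma\sqrt n)\to\infty. \tag{2}$$

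Requirement (2) is their Rate Condition 3.

## 3. THE CRITICAL BOX SIZE

### 3.1 Conditions

We keep the numbering of Toth and Eltinge. Let $r_{ij}=E_p[\delta_i\delta_j\mid Q]-\pi_{ij}$.

Condition 1: $E_\xi Y^2<\infty$.

Condition 2: $\min_i\pi_i\ge1/(CW)$.

Condition 3: $\max_{i\ne j}|\pi_{ij}/(\pi_i\pi_j)-1|\le C/n$.

Condition 4: $E_p\max_{i,j}|r_{ij}|=O\{\sqrt n/(\gamma k)\}$ with $\xi$-probability 1.

Condition 5: $W=O(\sqrt n/\gamma)$.

We require Conditions 2 and 3 for every population, with a nonrandom constant, and we state Condition 4 in expectation. These forms imply the original ones. Below, $C$ denotes a constant that may change from line to line.

Under Conditions 2 and 3, the design variance of $\tilde Pg$ is at most $(C/n)N^{-1}\sum_{i\le N}g(Y_i,\mathbf X_i)^2$. Adding the model variance gives

$$E(\Delta g)^2\le C\,Pg^2/n. \tag{3}$$

### 3.2 Preliminary Results on Boxes and Designs

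Put $\Lambda=(\log n)^{2d}$. The first lemma adapts the Rademacher–Menshov argument (see Móricz 1977).

*Lemma 1.* Assume Conditions 2 and 3, and let $g\ge0$ be square integrable. There is a random variable $V_g$ with $EV_g\le C\Lambda Pg^2/n$ such that $\sum_B\{\Delta(g1_B)\}^2\le V_g$ for every finite family of disjoint boxes.

Let $Q^-$ be the set of boxes of $Q$ with $\tilde P(B)<P(B)/2$.

*Lemma 2.* Assume Conditions 1–3. Suppose every box of $Q$ contains more than $k$ sample units and has $\tilde P(B)\ge q$, where $q>0$ is nonrandom. Then

$$E\sum_{B\in Q^-}P(B)\,\tilde\mu_B(|Y^{[\gamma]}|)^2\le C\min\Big\{\gamma^2\sqrt{\frac\Lambda k},\ \frac{\gamma^2\Lambda}{nq},\ \frac{\Lambda}{nq^2}\Big\}. \tag{4}$$

The next two lemmas turn a plan for stratum counts into a design.

*Lemma 3.* Consider disjoint strata with sizes $N_a$ and rates $\pi_a\le1/4$. Let $t_a,\rho_a$ be positive integers with

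$$\rho_a\le t_a\le\rho_a^2/2,\qquad |N_a\pi_a-t_a|\le t_a/(4\rho_a).$$

Let the planned counts $n_a^*\in\{0,\dots,2t_a\}$ be pairwise uncorrelated, with means $t_a$ and variances at most $t_a/4$. Then there are counts $n_a\le2t_a$ with the following properties.

- Given the plan, $n_a\ne n_a^*$ has probability at most $2t_a/\rho_a^2$.
- Stratified simple random sampling with counts $n_a$ has pairwise independent indicators, with inclusion probability $\pi_a$ in stratum $a$.

*Lemma 4.* Suppose the units outside a set $U_0$ of size $N_0\ge n$ have pairwise independent indicators with positive means, and that the number $n'$ selected never exceeds $n/2$. Complete the sample with a simple random sample of $n-n'$ units from $U_0$. Then Condition 3 holds with $C=2$, and $\pi_i\ge1/(2W)$ on $U_0$.

### 3.3 The Upper Bound

Both bounds are expressed through

$$T(\lambda)=\min\{\lambda\gamma^4,\ \lambda W\gamma^2,\ W\sqrt{\lambda n}\}.$$

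*Proposition 1.* Assume Conditions 1–3, and let the partitions be regular, however they are obtained. Then $R_\nu\to0$ in either of the following cases:

(a) $k/T(\Lambda)\to\infty$;

(b) (2) holds, and every box has $\tilde P(B)\ge ck/n$ for a fixed $c>0$.

*Proof.* In case (a), take $q=k/N$, which is valid because each weight $1/\pi_i$ is at least 1. The three terms in (4) become $(\Lambda\gamma^4/k)^{1/2}$, $\Lambda W\gamma^2/k$, and $(W\sqrt{\Lambda n}/k)^2$, so their minimum tends to zero. In case (b), take $q=ck/n$. The geometric mean of the last two terms is then $O(\Lambda\gamma\sqrt n/k^{3/2})=o(1)$. Thus the left side of (4) tends to zero in both cases.

In both cases we also have $k/\Lambda\to\infty$. There are at most $n/k$ boxes, so Lemma 1 and the Cauchy–Schwarz inequality give

$$E\sum_{B\in Q}|\Delta(g1_B)|\to0 \tag{5}$$

for every bounded $g$. Moreover,

$$\big|\|Q\|_l^{\tilde P}-\|Q\|_l^{P}\big|\le2\sum_B|\Delta(B)|+2\tilde P(1)\sqrt{V_1}.$$

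Hence $\|Q\|_l^P\to0$ in probability.

Let $h_Q=\mu_B(Y)$ on each $B\in Q$. We show that $E\int(h_Q-h)^2dP\to0$. Averaging over boxes is a contraction in $L^2(P)$, and indicators of sets $\{\mathbf x\le\mathbf c\}$ span a dense subspace. It therefore suffices to show, for fixed $l$ and $c$, that the boxes with $a_l\le c<b_l$ have total mass tending to zero in probability.

For such a box, $P\{X_l\in[a_l,b_l]\}$ is at most the bracketed factor in $\|Q\|_l^P$. Boxes whose factor exceeds $\alpha>0$ have total mass at most $\|Q\|_l^P/\alpha$. The remaining intervals all contain $c$ and each has mass at most $\alpha$, so their union has mass at most $2\alpha$. Since $\alpha$ is arbitrary, the claim follows.

Finally, fix $z$ and put $g_z=|Y|1\{|Y|>z\}$. On each box,

$$\tilde h-h_Q=\tilde\mu_B(Y^{[\gamma]}-Y^{[z]})+(\tilde\mu_B-\mu_B)(Y^{[z]})+\mu_B(Y^{[z]}-Y).$$

We bound the expected squared norm of each term for $\gamma\ge z$.

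For the first term, Jensen's inequality gives at most $2Pg_z^2$ outside $Q^-$, and (4) gives $o(1)$ on $Q^-$. The second term is bounded by $2z$, and its absolute value times $P(B)$ is at most $|\Delta(Y^{[z]}1_B)|+z|\Delta(B)|$. It contributes $o(1)$ by (5). The third contributes at most $Pg_z^2$. Letting $z\to\infty$ completes the proof. ∎

### 3.4 The Lower Bound

*Proposition 2.* Fix an integer $m\ge1$ and $\epsilon>0$. Suppose that

$$W\ge2,\qquad k\ge n^\epsilon,\qquad k/T\big((\log n)^{m-1}\big)\to0.$$

Consider either of the following settings:

(a) $d\ge2m$, with a suitably chosen recursive partitioning rule;

(b) $m\ge2$, $d\ge2m+1$, and $W\ge n^{1/(2m)+\epsilon}$, with weighted CART.

Then there are a model $\xi$, a subsequence of the indices $\nu$, and designs of fixed size $n_\nu$ along which Conditions 1–3 hold, the partitions are regular,

$$E_p\max_{i,j}|r_{ij}|=O(1/W)\quad\text{with }\xi\text{-probability }1, \tag{6}$$

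and $R_\nu\to\infty$.

The proof draws on several known ideas. Benjamini, Gurel-Gurevich, and Peled (2012) discuss how likely extreme outcomes can be under limited independence. The use of Haar functions of equal volume and varying shape goes back to Roth (1954). Pach and Tardos (2013) used anchored boxes in four dimensions to gain a logarithmic factor for $\varepsilon$-nets. Step 7 uses checkerboard cancellation, as in Biau et al. (2008), and a convexity argument in the manner of Fayyad and Irani (1992).

*Proof.* All estimates are for sufficiently large $\nu$. Constants implied by $O$ and $\asymp$ depend only on $m$ and $\epsilon$.

**Step 1: Parameters.** Put $\lambda=(\log n)^{m-1}$ and $\tau=\lceil\max\{\sqrt{\lambda k},k/W\}\rceil$. The hypothesis, together with $k=o(n)$, gives $\tau=o(\lambda\gamma^2)$ and $\tau=o(\sqrt{\lambda n})$. Choose $\omega\to\infty$ with $\omega\le\log n$ and $\omega^3\tau\le\min\{\lambda\gamma^2,\sqrt{\lambda n}\}$. Set

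$$s=\omega^2\tau,\qquad M=\big\lfloor\sqrt{\omega s/\lambda}\big\rfloor.$$

Then $s\ge n^{\epsilon/2}$, $M\le\gamma$, $M^2\asymp\omega s/\lambda$, and

$$\omega^4k\le s^2/\lambda\le n/\omega^2. \tag{7}$$

Let $L=\lfloor\epsilon\log_2n/(4m+4)\rfloor$ and $t=\lceil s2^{-L}\rceil$. Then $2^{(m+1)L}\le\sqrt s$, so $t\ge2^{mL}\sqrt s$. Let $H$ be the least multiple of $2^L$ with $H^mt\ge s^2/\lambda$. Because $2^{mL}t=o(s^2/\lambda)$, we have $H^mt\asymp s^2/\lambda$.

In setting (b), it follows that $H=O(s^{7/12})$ and $H=O(Wn^{-\epsilon/2})$. Therefore

$$\omega H=o(\tau),\qquad H\tau=o(s^2/\lambda),\qquad \omega H\log^2n=o(W). \tag{8}$$

**Step 2: A module.** The model consists of countably many strata. The pair $(Y,\mathbf X)$ is constant on each, and $Z$ is the stratum label. A stratum with *target* $t_a$ is given probability $8t_a/n$. A *take-all* stratum is given probability $2k/N$.

A *module* is the collection of strata in Table 1. It is written in local coordinates $(x_0;x_1,\dots,x_{2m})$, with unit vectors $\mathbf e_l$ and $\mathbf v=(H+1)\mathbf e_{2m}$. In setting (a), $x_0$ is omitted. Any further coordinates are constant within the module.

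Table 1. Strata of one module. The last three rows are used only in setting (b). The index $l$ runs over $1,\dots,2m$.

| Name | Location | $Y$ | Target |
|---|---|---|---|
| Body | $(0;u_1,H+1-u_1,\dots,u_m,H+1-u_m)$ for each site $\mathbf u\in\{1,\dots,H\}^m$ | $0$ | $t$ |
| Anchors | $(0;\mathbf 0)$ and $(0;(H+1)\mathbf e_l)$ | $0$ | take-all |
| Signal | $(0;\mathbf 0)$ | $M$ | $\tau$ |
| Further signals | $(1;\mathbf 0)$, $(0;\mathbf v)$, $(1;\mathbf v)$ | $-M,-M,M$ | $\tau$ |
| Ladder $l$ | two strata at each $(1;i\mathbf e_l)$, $1\le i\le H+1$ | $\eta^l,-\eta^l$ | $\tau$ |
| Ballast | $(1;\mathbf 0)$ | $0$ | 9 times the sum of all other targets |

The rational number $\eta\in(0,1)$ is chosen in Step 7. It affects neither the stratum probabilities nor the design.

Let $K$ be the sum of the targets in a module. By Step 1, $K\asymp s^2/\lambda$, so (7) gives $k=o(K)$ and $K=o(n)$.

The body is arranged so that each rectangle of sites $\prod_i[\alpha_i,\beta_i]$ is its intersection with $\{x_l\le c_l,\ 1\le l\le2m\}$, where $c_{2i-1}=\beta_i$ and $c_{2i}=H+1-\alpha_i$. We call $\mathbf c\in\{1,\dots,H\}^{2m}$ the *corner* of the rectangle.

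**Step 3: The model.** We proceed in stages, starting from $\theta_1=1/100$. Given $\theta_j$ and the earlier stages, choose $\nu_j$ so large that $\theta_j\omega\ge j$ and all the estimates below hold. Then put $\theta_{j+1}=\theta_j/(2N_{\nu_j})$.

Stage $j$ uses the parameters at $\nu_j$. It has $G=\lfloor\theta_jn/K\rfloor$ modules and $G+1$ *buffers*, which are take-all strata with $Y=\sqrt2$. Rescale the modules, and place buffers and modules alternately along the diagonal of $(2^{-j-1},2^{-j})^d$. Each lies strictly below the next in every coordinate.

The stage has probability at most $9\theta_j$. Its contribution to $E_\xi Y^2$ is

$$O(\theta_j+G\tau M^2/n)=O(\theta_j+\theta_j/\omega).$$

The probability left after all stages, which is at least $3/4$, goes to a base stratum at $(3/4,\dots,3/4)$ with $Y=0$. We regard it as stage 0. Since $\sum_j\theta_j<\infty$, Condition 1 holds.

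Call the population at $\nu_j$ *typical* if:

- it contains no unit of a later stage;
- every stratum of stage $j$, of expected size $\mu$, has size within $\sqrt\mu\log n$ of $\mu$;
- every earlier stratum has at least three quarters of its expected size.

The first requirement fails with probability at most $9\theta_j$. Stage $j$ has at most $n$ strata, each with $\mu\ge n^{\epsilon/4}$, and there are finitely many earlier strata. By Chernoff's bound, the other two requirements fail with probability at most $\theta_j$. By the Borel–Cantelli lemma, almost surely all but finitely many of these populations are typical.

In a typical population, the take-all strata of stage $j$ have sizes in $(k,3k]$, and its other strata satisfy $4Wt_a\le N_a\le16Wt_a$. Every response is at most $\gamma$ in absolute value, so trimming has no effect.

**Step 4: The design.** For an atypical population, use simple random sampling. For a typical one, select with certainty all anchors and buffers of stage $j$, and the first $k+1$ units of every earlier stratum. We now plan the counts in the other strata of stage $j$, independently across modules.

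Divide the sites of a module into cubical blocks of side $2^L$. The Haar basis on $2^L$ points consists of the constant 1 and, for each dyadic interval of length at least 2, the function equal to $1$ on its left half, $-1$ on its right half, and $0$ elsewhere. The $m$-fold tensor products $\phi$ form an orthogonal basis on a block. If $|\phi|$ is the size of the support, then

$$\sum_\phi\phi(\mathbf u)\phi(\mathbf u')/|\phi|=1\{\mathbf u=\mathbf u'\}. \tag{9}$$

Independently in each block, choose one function, giving $\phi$ probability $1/(4t|\phi|)$ and giving the remaining probability to the zero function. This is possible because $t\ge2^{mL}$. With an independent fair sign $\sigma$, plan

$$n^*_{\mathbf u}=t\{1-\sigma\phi(\mathbf u)\}.$$

By (9), these counts are uncorrelated, with mean $t$ and variance $t/4$.

Call $\phi$ *special* if $|\phi|=2^L$ and none of its factors is constant. A block has $\binom{L-1}{m-1}2^{(m-1)L}$ special functions. The expected number of blocks in a module that choose a special function and $\sigma=1$ is therefore

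$$\binom{L-1}{m-1}\frac{H^m}{8t4^L}\asymp\frac{s^2}{t^24^L}\asymp1.$$

The blocks are independent, so such a block exists with probability bounded away from zero. In the first such block, take the product of the left halves of the intervals defining $\phi$. Call this rectangle the *hole*, and let $\mathbf c$ be its corner. It has $2^{L-m}$ sites, each with planned count zero.

Every other stratum has planned count equal to its target, with one exception. In setting (b), if there is a hole, then for each $l$ the positive ladder stratum at $(1;(c_l+1)\mathbf e_l)$ has planned count $\tau+\sigma_l$. The $\sigma_l$ are new independent fair signs. We call this stratum *marker* $l$. All planned counts remain pairwise uncorrelated, and the ladder counts have mean $\tau$ and variance at most 1.

Apply Lemma 3 with $\pi_a=t_a/N_a$ and $\rho_a=t_a$, except that in setting (b) the signal and ladder strata use

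$$\pi_a=1/(8W),\qquad\rho_a=\big\lceil\sqrt{\omega H\tau}\big\rceil.$$

For these strata $|N_a\pi_a-\tau|\le\sqrt{\tau/W}\log n$, so (8) gives the hypotheses of the lemma.

At most $3\theta_jn+o(n)\le n/2$ units have now been selected. The unselected units of the earlier strata form a set $U_0$ of size $N_0\ge N/2\ge n$. Complete the sample by Lemma 4. Conditions 2 and 3 then hold for every population, with $C=16$.

Call a module *successful* if it has a hole, and the planned counts are realized in the hole and in all its signal, ladder, and ballast strata. Given a plan with a hole, Lemma 3 bounds the probability of failure by $O(2^L/t+1/\tau+1/\omega)=o(1)$. Each module is thus successful with probability bounded away from zero.

**Step 5: Regularity and (6).** Consider any rule that ignores unit labels, makes only admissible cuts, and stops only when none remains. All its boxes contain more than $k$ sample units. Let the population be typical.

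Suppose a terminal box contains a support point of an earlier stage. It cannot contain a second such point, since an admissible cut would separate the two. Nor can it contain a support point of stage $j$ or later. If it did, it would contain the top buffer of stage $j$, and again there would be an admissible cut. Hence $a_l=b_l$ for this box. All other boxes together have $\tilde P$-mass $O(\theta_j)$, and $\tilde P(1)\le16$. Thus $\|Q\|_l^{\tilde P}=O(\theta_j)$, and the partitions are regular.

Next, group the noncertainty units by stratum, and let $f^*$ be the largest realized sampling fraction among the groups. Given the group counts, the sample is a stratified simple random sample, and $Q$ carries no further information about it. If $i$ is a noncertainty unit, then for every $i'$,

$$E_p[\delta_i\delta_{i'}\mid Q]\le E_p[f^*\mid Q],\qquad \pi_{ii'}\le E_pf^*.$$

For two certainty units, $r_{ii'}=0$. Hence $E_p\max|r_{ii'}|\le2E_pf^*$.

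The sampling fractions in stage $j$ are at most $1/(2W)$. The overall fraction in $U_0$ is at most $2/W$, and the fraction in a group of size $N_a$ within $U_0$ differs from it by at most $\{2/(WN_a)\}^{1/2}$ in mean. The number of these groups, and a positive lower bound for $N_a/N$, were fixed before $\nu_j$ was chosen. So $E_pf^*\le3/W$, which proves (6).

**Step 6: The risk in setting (a).** Let the rule first cut between consecutive buffers and modules of stage $j$. In each module, it looks for a rectangle of $2^{L-m}$ sites containing no sample unit. If it finds one, with corner $\mathbf c$, it cuts successively at $x_1\le c_1,\dots,x_{2m}\le c_{2m}$, following the lower child. In a typical population the anchors and buffers make all these cuts admissible. The rule skips any inadmissible cut, and finishes by making admissible cuts until none remains.

In a successful module, the result is a terminal box that contains $2^{L-m}$ body sites and whose sample units all lie at the local origin. There the signal stratum has weight at least $4W\tau\ge4k$, and the anchor has weight at most $3k$. Thus $\tilde h\ge M/2$ on these sites, whereas $h=0$. The sites have total probability $2^{L-m}\cdot8t/n\asymp s/n$. Summing over modules gives, for constants $c,c'>0$,

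$$R_{\nu_j}\ge c\,G\,(s/n)M^2\ge c'\theta_j\omega\ge c'j. \tag{10}$$

**Step 7: Weighted CART in setting (b).** We show that CART produces such a box in every successful module, so that (10) applies again. Typical populations and their samples have only finitely many configurations at $\nu_j$. One sufficiently small rational $\eta>0$ therefore serves for all the strict comparisons below.

In a successful module the four signal strata have equal weights. By their arrangement, their weighted responses sum to zero on each side of any cut. The two strata at each ladder position also cancel, except at marker $l$, which leaves $\pm8W\eta^l$.

*The module is isolated before it is divided.* Consider a node containing all the sample units of the module and some others. Let $S_-,w_-$ be the response sum and weight of the units below the module, and let $S_+,w_+$ be those of the units above it.

The node is a box, so a nonempty side includes the adjacent buffer. The cut between that buffer and the module is then admissible. The response sum on a nonempty side is nonzero, because buffers have response $\sqrt2$ while all weights and all other responses are rational.

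Set $\eta=0$ for the moment, and let $w$ be the weight of the module. A cut that places module weight $y\in(0,w)$ on its lower side has

$$\Gamma(y)=\frac{S_-^2}{w_-+y}+\frac{S_+^2}{w_++w-y}.$$

If both sides are nonempty, $\Gamma$ is strictly convex, so $\Gamma(y)<\max\{\Gamma(0),\Gamma(w)\}$. If only the lower side is nonempty, then $\Gamma(y)<\Gamma(0)$, and the remaining case is symmetric. In every case an admissible cut at a boundary of the module is strictly better. This persists for small $\eta$.

CART therefore reaches a node whose sample units are exactly those of the module. Their bounding box contains the whole module, so the node does too.

*The next $2m$ cuts are $x_1\le c_1,\dots,x_{2m}\le c_{2m}$.* Suppose the first $l-1$ of these have been made, and follow the lower child. It still contains all four signal strata, the ballast, ladders $l,\dots,2m$, and the anchors at $(0;\mathbf 0)$ and $(0;(H+1)\mathbf e_l)$. Markers $1,\dots,l-1$ have been removed. For any cut, (1) becomes

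$$\Gamma=(8W)^2\eta^{2l}\{1/w'+o(1)\}\qquad(\eta\to0),$$

where $w'$ is the weight of the side containing marker $l$. CART thus makes this side as light as possible.

Let $K'=K/10$ be the sum of the targets other than the ballast's. The ballast has weight at least $36WK'$, and the rest of the module has weight at most $32WK'+O(k)$. Any side that excludes the ballast is therefore lighter than any side that includes it.

Marker $l$ and the ballast differ only in coordinate $l$. So the sides that contain the marker and exclude the ballast are $\{x_l>c\}$ with $0\le c<c_l+1$. Since ladder $l$ occupies every positive level, the lightest has $c_l\le c<c_l+1$. The two anchors make this cut admissible, which completes the induction.

*The last cut is on $x_0$.* The node now contains the hole and no sampled body unit. Its only uncancelled responses are the signals $M$ at $(0;\mathbf 0)$ and $-M$ at $(1;\mathbf 0)$. The cut on $x_0$ has $\Gamma>0$, and every other cut has $\Gamma=0$. The origin anchor and the ballast make the cut on $x_0$ admissible. Its lower child contains the hole and has all its sample units at the origin. This is the terminal box required in Step 6. ∎

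## 4. APPLICATION: THE PUBLISHED RATE CONDITIONS

*Corollary 1.* Let $d\ge5$, let $n$ run through the cubes, and set

$$N=n^{4/3},\qquad k=n^{2/3},\qquad\gamma=(n/\log n)^{1/6}.$$

Along a subsequence, there are a fixed model and fixed-size designs for which Conditions 1–5 and (2) hold, weighted CART produces regular partitions, and $R_\nu\to\infty$.

*Proof.* Here $W=n^{1/3}$ and $T(\log n)=n^{2/3}(\log n)^{1/3}$. Apply Proposition 2(b) with $m=2$ and $\epsilon=1/12$. Requirement (2) holds because $k/(\gamma\sqrt n)=(\log n)^{1/6}$. Condition 5 holds because $\sqrt n/\gamma\ge W$. Condition 4 follows from (6), because $\sqrt n/(\gamma k)\ge1/W$. ∎

Thus Proposition 1 of Toth and Eltinge, read as a statement about integrated error, fails for $p=0$. The gap in its proof can be located. One has

$$E_p\Big[\Big(1-\frac{\delta_i}{\pi_i}\Big)\Big(1-\frac{\delta_j}{\pi_j}\Big)\,\Big|\,Q\Big]=\frac{\pi_{ij}}{\pi_i\pi_j}-1+\frac{r_{ij}}{\pi_i\pi_j}-\frac{r_{ii}}{\pi_i}-\frac{r_{jj}}{\pi_j}.$$

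The published argument has $r_{ij}$ in place of the last three terms. The omitted denominators matter when the sampling fraction tends to zero.

Proposition 1 above supplies two repairs, neither of which needs Condition 4. Under Condition 5, it is enough to strengthen (2) to $k/\{\gamma\sqrt n(\log n)^{2d}\}\to\infty$. This covers the particular rates that Toth and Eltinge suggest. Alternatively, one may keep (2), drop Condition 5, and require every box to carry weight at least a fixed multiple of $kN/n$.

Apart from logarithms, (2) is sharp over a whole range of trimming levels. If $W\asymp\sqrt n/\gamma$ and $n^{1/6}\le\gamma\le n^{1/4}$, then $T(1)\asymp\gamma\sqrt n$. Proposition 2(a) then gives an inconsistent rule with two predictors whenever $n^\epsilon\le k=o(\gamma\sqrt n)$. At $\gamma=n^{1/6}$, that example also satisfies Condition 4.

For polynomial rates, the two propositions immediately give the following.

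*Corollary 2.* Let $d\ge2$, $k\asymp n^\alpha$, $\gamma\asymp n^\beta$, and $N/n\asymp n^\zeta$, with $0<\alpha<1$ and $\beta,\zeta>0$. Put

$$\alpha^*=\min\{4\beta,\ \zeta+2\beta,\ \zeta+1/2\}.$$

If $\alpha>\alpha^*$, then Conditions 1–3 and regularity imply $R_\nu\to0$. If $\alpha<\alpha^*$, then along a subsequence some model, design, and rule satisfy these assumptions and have $R_\nu\to\infty$. The rule may be taken to be weighted CART if $d\ge2m+1$ for an integer $m\ge2$ with $\zeta>1/(2m)$.

## 5. DISCUSSION

A minimum sample count guarantees little about the weight of a box when some units are selected with certainty. Our bounds measure the worst-case cost of this under conditions on pairs of units, and Proposition 1(b) shows how a weighted stopping rule avoids the failure.

The examples are artificial. The design variable determines $(Y,\mathbf X)$, the predictors are discrete, and the response is unbounded. They show what Conditions 1–5 can guarantee, and do not imply that designs in common use behave this way. They also do not contradict the theorem of McConville and Toth (2019), whose assumptions bound the response.

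Three questions remain open. First, the logarithmic factor in $T$ has power $2d$ in the upper bound and $\lfloor d/2\rfloor-1$ in the lower bound. Second, the lower bound does not cover a single predictor. Third, Step 7 uses cuts with very small relative gain, so it does not apply to a fixed threshold $p>0$. If the published rates suffice for such a threshold, a proof must use properties of the algorithm beyond regularity and Condition 4.

## APPENDIX: PROOFS OF THE LEMMAS

### Proof of Lemma 1

Let $F_l$ be the distribution function of $X_l$. Using independent auxiliary randomization, write $X_l=F_l^{-1}(X_l')$ with $X_l'$ uniform on $(0,1)$ (Rüschendorf 2009). Disjoint boxes for $\mathbf X$ pull back to disjoint boxes for $\mathbf X'$, and (3) holds for functions of the augmented data. We may therefore assume uniform marginals.

Let $J=\lceil\log_2n\rceil$, and let $B^\circ$ be the union of the grid cells of side $2^{-J}$ contained in $B$. Then $B^\circ$ is a disjoint union of at most $(2J)^d$ dyadic boxes $D$ with sides at least $2^{-J}$. The remainder $B\setminus B^\circ$ is covered by at most $2d$ grid slabs $A$ of width $2^{-J}$. By the Cauchy–Schwarz inequality, disjointness, and $g\ge0$, we may take

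$$V_g=2(2J)^d\sum_D\{\Delta(g1_D)\}^2+4d\sum_A\{(\tilde P+P)(g1_A)\}^2,$$

where the sums run over all such dyadic boxes and slabs.

Each point lies in $(J+1)^d$ dyadic boxes and $d$ slabs. Also, $\{P(g1_A)\}^2\le P(g^21_A)/n$. The bound on $EV_g$ now follows from (3). ∎

### Proof of Lemma 2

Let $\psi=\sum_{B\in Q^-}P(B)$. On $Q^-$ we have $P(B)\le2|\Delta(B)|$, so $\sum_{Q^-}P(B)^2\le4V_1$. There are at most $n/k$ boxes, which gives $\psi\le(4nV_1/k)^{1/2}$. Each box of $Q^-$ has $P(B)\ge2q$, which gives $\psi\le2V_1/q$. By Lemma 1,

$$E\psi\le C\min\{\sqrt{\Lambda/k},\ \Lambda/(nq)\}.$$

The first two bounds follow because $|Y^{[\gamma]}|\le\gamma$.

For the third, take $z=q^{-1/2}$ and $g_z=|Y|1\{|Y|>z\}$. Since $Pg_z\le PY^2/z$, every box satisfies

$$\tilde\mu_B(|Y|)\le z+\tilde Pg_z/q\le(1+PY^2)q^{-1/2}+|\Delta g_z|/q.$$

The sum in (4) is thus at most $C\psi/q+2(\Delta g_z)^2/q^2$. By (3), its expectation is at most $C\Lambda/(nq^2)$. ∎

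### Proof of Lemma 3

Omit the subscript $a$. Put $e=N\pi-t$, $v=\operatorname{Var}(n^*)$, and $u=N\pi(1-\pi)+e^2$. The hypotheses give $\rho\ge2$, $|e|\le t/8$, and $e^2\le t/32$. Hence $t/2\le u\le2t\le\rho^2$, and $\kappa=(u-v)/(\rho^2-v)$ satisfies

$$|e|/\rho\le t/(4\rho^2)\le\kappa\le2t/\rho^2\le1.$$

Independently across strata and independently of the plan, set the count to $t\pm\rho$ with probabilities $(\kappa\pm e/\rho)/2$. Otherwise keep $n^*$.

The resulting count has mean $t+e=N\pi$, and its mean squared distance from $t$ is $(1-\kappa)v+\kappa\rho^2=u$. Its first two moments are therefore binomial, so $\pi_{ij}=\pi^2$ within the stratum. The count is feasible because $2t\le4(t+e)\le N$.

Given the plan, the counts are independent, and each has conditional mean affine in its own planned count. They are thus uncorrelated, which gives $\pi_{ij}=\pi_i\pi_j$ across strata. ∎

### Proof of Lemma 4

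Let $n_0=n-n'$ and $\bar n_0=E_pn_0\ge n/2$. On $U_0$, we have $\pi_j=\bar n_0/N_0\ge1/(2W)$.

For $i\notin U_0$, pairwise independence gives $\operatorname{Cov}(\delta_i,n_0)=-\pi_i(1-\pi_i)$. So for $j\in U_0$,

$$\pi_{ij}/(\pi_i\pi_j)-1=-(1-\pi_i)/\bar n_0.$$

For distinct $i,j\in U_0$,

$$\frac{\pi_{ij}}{\pi_i\pi_j}=\frac{N_0}{N_0-1}\Big(1+\frac{\operatorname{Var}(n_0)-\bar n_0}{\bar n_0^2}\Big).$$

Since $0\le\operatorname{Var}(n_0)\le E_pn'\le\bar n_0$, both ratios lie within $2/n$ of 1. ∎
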